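# Conditionally Tight Approximation for Robust Vehicle Routing with Budgeted Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study capacitated vehicle routing in general metrics with uncertain demands. When all customers share one location, this is robust bin packing, for which Bougeret, Dósa, Goldberg and Poss obtained constant ratios under the budgeted uncertainty sets $U^\Omega$ and $U^\Gamma$. We show that the two sets behave differently for routing. The $U^\Omega$ model has a 5-approximation. For the $U^\Gamma$ model with $n$ customers and demands written in binary, the best ratio achievable in randomized polynomial time is $\Theta(\log\log n)$ for every fixed $\Gamma\ge1$, unless $\mathcal{NP}$ has randomized quasi-polynomial-time algorithms. The upper bound is a reduction to inventory routing. Our main result is the lower bound. It is proved for inventory routing as well, and shows under the same assumption that the $O(\log\log n)$ ratio of Bosman and Olver for that problem is optimal up to a constant factor.

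**Key words.** Vehicle routing, robust optimization, budgeted uncertainty, inventory routing, hardness of approximation

## 1. Introduction

This paper concerns the effect of robustness on the approximability of vehicle routing. We call a randomized algorithm a $\rho$-approximation if, with probability at least $2/3$, it returns a feasible solution of cost at most $\rho\,\mathsf{OPT}$. Our lower bounds use the following assumption.

**Assumption (A).** Satisfiability of formulas of size $N$ cannot be decided by a bounded-error randomized algorithm in quasi-polynomial time, that is, in time $2^{(\log N)^{O(1)}}$.

In capacitated vehicle routing, customers located in a metric space must be divided among vehicles of unit capacity, each of which makes a tour from a depot. The aim is to minimize the total distance. The problem contains both bin packing and the traveling salesman problem, and it has long been known to admit a constant ratio [1]; see also [5].

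Routes often have to be fixed before the demands are known. The robust approach asks that every route respect the capacity for all demand vectors in an uncertainty set. We consider the two sets studied in [7]. In both, customer $i$ has a nominal demand $\bar a_i$, which may grow by at most $\hat a_i$. In $U^\Gamma$, introduced in [4], at most $\Gamma$ demands grow. In $U^\Omega$, the total growth is at most $\Omega$. We denote the resulting routing problems by ΓRVRP and ΩRVRP.

A main attraction of these sets is that they tend to preserve approximability. This holds for broad classes of problems with a single uncertain row [4], and constant ratios also survive in bin packing, where every bin is an uncertain row [7]. We show that they do not survive in routing, and we determine the loss.

**Theorem 1.1.** *ΩRVRP has a polynomial-time 5-approximation. ΓRVRP with $n$ customers, and with $\Gamma$ part of the input, has a randomized polynomial-time $O(\log\log n)$-approximation.*

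**Theorem 1.2.** *Suppose that (A) holds. There is a constant $c>0$ such that no randomized quasi-polynomial-time algorithm has ratio $c\log\log n$ for all sufficiently large $n$, for either of the following problems in general metrics:*

1. *ΓRVRP with $n$ customers and demands written in binary, for any fixed $\Gamma\ge1$;*
2. *inventory routing with $n$ clients, even with linear holding costs.*

### 1.1. Literature review

Robust vehicle routing with budget constraints on the demands has mostly been studied through exact methods [13, 18]. For robust bin packing, Bougeret et al. [7] proved ratios of 2 for $U^\Omega$ and 4.5 for $U^\Gamma$. They also ruled out an asymptotic ratio below $3/2$ for $\Gamma=1$ unless $\mathcal P=\mathcal{NP}$. That case is bin packing with fragile objects, for which the same bound appears in [3]. The proof in [7] uses residual capacities of very different magnitudes. Our starting point is to read these magnitudes as days, which links robust routing to inventory routing.

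For inventory routing, Fukunaga, Nikzad and Ravi [12] gave a constant ratio for periodic schedules. Nagarajan and Shi [17] obtained $O(\log T/\log\log T)$ for $T$ days and polynomial holding costs. Bosman and Olver [6] obtained $O(\log\log\min\{n,T\})$, which is listed as the best known ratio in [15]. To our knowledge, no superconstant inapproximability bound has been published for either problem of Theorem 1.2.

Our lower bound uses several known ideas. The covering instances come from [11, 16, 19]. Recursive composition of set cover gave $\Omega(\log\log n)$ hardness for priority Steiner tree in [9]. There, priorities restrict the edges that a terminal may use, whereas here all days share one metric. Random gluing of gadgets appears in [2]. Finding a scale at which a curve is nearly straight is the method of coarse differentiation [10, 14].

### 1.2. Notation and problem definitions

We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $a(b)=\sum_{i\in b}a_i$. All problems are posed in a metric $d$ on $[n]\cup\{0\}$, where $0$ is the depot and points may coincide. Let $d_i=d(0,i)$, and let $\tau(b)$ be the length of a shortest tour of $b\cup\{0\}$. The function $\tau$ is monotone and subadditive.

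Let $\hat a_\Gamma(b)$ be the sum of the $\Gamma$ largest deviations in $b$, or of all of them if $|b|<\Gamma$. The worst-case loads of a route $b$ are
$$f_\Gamma(b)=\bar a(b)+\hat a_\Gamma(b),\qquad f_\Omega(b)=\bar a(b)+\min\{\hat a(b),\Omega\}.$$
We assume that every single customer has worst-case load at most 1.

> **Robust vehicle routing (ΓRVRP, respectively ΩRVRP)**
> **Input:** $d$, vectors $\bar a,\hat a\in[0,1]^n$, and an integer $\Gamma\ge1$ (respectively $\Omega\in[0,1]$).
> **Output:** A partition of $[n]$ into routes $b$ with $f_\Gamma(b)\le1$ (respectively $f_\Omega(b)\le1$), and a tour for each route.
> **Minimize:** The total length of the tours.

> **Inventory routing (IRP)**
> **Input:** $d$, days $0,\dots,T$, and for each client $i$ a deadline $t_i$ and holding costs $h_i(0)\ge\dots\ge h_i(t_i)\ge0$.
> **Output:** A day $t(i)\le t_i$ for each client, and for each day a tour of the depot and that day's clients.
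> **Minimize:** The total length of the tours plus $\sum_i h_i(t(i))$.

Holding costs are *linear* if each $h_i(t)$ is proportional to $t_i-t$, at a rate that may depend on $i$. In *window routing* (WR), each client must be served on some day of a given interval, its *window*, and only the tours are paid for. This is the case of IRP in which every holding cost is zero or prohibitive.

We use two known algorithms.

**Theorem 1.3** (Altinkemer and Gavish [1]). *Given sizes $s_i\in[0,1]$ and a tour of $b\cup\{0\}$ of length $C$, one can split $b$ in polynomial time into routes of size at most 1 whose total length is at most $C+4\sum_{i\in b}d_is_i$.*

**Theorem 1.4** (Bosman and Olver [6, Theorem 1.1]). *IRP has a randomized polynomial-time $O(\log\log\min\{n,T\})$-approximation.*

In [6], trees are used in place of tours, which changes costs by a factor of at most 2. It also does not matter whether $h_i(t_i)=0$ is required, since adding a nonnegative constant to the objective cannot worsen a ratio.

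### 1.3. Structure of the paper

Section 2 reduces WR to ΓRVRP. Sections 3 and 4 give the algorithms for ΩRVRP and ΓRVRP, which prove Theorem 1.1. Section 5 proves the lower bound for WR, our main result, and deduces Theorem 1.2.

## 2. From windows to uncertain demands

**Lemma 2.1.** *Fix $\Gamma\ge1$. A WR instance $\mathcal I$ with $n_0$ clients can be turned in polynomial time into a ΓRVRP instance $\mathcal I'$ with $n=\Gamma n_0^2$ customers such that $\mathsf{OPT}(\mathcal I')\le\mathsf{OPT}(\mathcal I)\le2\,\mathsf{OPT}(\mathcal I')$.*

*Proof.* Let $\varepsilon=1/(2n)$. Replace client $i$, whose window is $[t_i^-,t_i^+]$, by $\Gamma n_0$ copies at the same location, each with
$$\bar a=\varepsilon^{t_i^+}/n,\qquad \hat a=(1-\varepsilon^{t_i^-})/\Gamma .$$
If the windows of all customers of a route contain day $t$, its load is at most $\varepsilon^t+(1-\varepsilon^t)=1$. So every day of a WR solution gives a feasible route, which proves the first inequality.

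Now take a solution of $\mathcal I'$ of cost $C$. Say that a route *carries* $i$ if it contains at least $\Gamma$ copies of $i$. If a route carried $i$ and $i'$ with $t_{i'}^+<t_i^-$, its load would be at least $1-\varepsilon^{t_i^-}+2\varepsilon^{t_{i'}^++1}>1$. Hence the windows of the clients carried by a route intersect pairwise, and so they have a common day. We run the route on that day.

A client $i$ that no route carries is visited by at least $n_0$ routes, so $2d_i\le C/n_0$. Separate round trips for all such clients cost at most $C$. ∎

## 3. Tour partitioning for ΩRVRP

Both algorithms use the following standard bounds.

**Observation 1.** *We have $\tau([n])\le\mathsf{OPT}$. If $s\ge0$ satisfies $s(b)\le1$ for every route $b$ of an optimal solution, then $2\sum_id_is_i\le\mathsf{OPT}$.*

The first bound is subadditivity. The second holds because $2d_i\le\tau(b)$ for $i\in b$.

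**Theorem 3.1.** *ΩRVRP has a polynomial-time 5-approximation.*

*Proof.* Let $s_i^1=\bar a_i/(1-\Omega)$ and $s_i^2=\bar a_i+\hat a_i$, where $0/0=0$ and $x/0=\infty$ for $x>0$. A route $b$ is feasible exactly when $s^1(b)\le1$ or $s^2(b)\le1$. So Observation 1 applies to $s_i=\min\{s_i^1,s_i^2\}\le1$.

Split the customers into two classes according to which term attains the minimum. For each class, compute a $3/2$-approximate tour [8] and apply Theorem 1.3. The routes are feasible and cost at most $3\tau([n])+4\sum_id_is_i\le5\,\mathsf{OPT}$. ∎

## 4. An $O(\log\log n)$-approximation for ΓRVRP

Recall from [4] that $\hat a_\Gamma(b)=\min_{\theta\ge0}\{\Gamma\theta+\sum_{i\in b}(\hat a_i-\theta)^+\}$. Put
$$c_i=(1-\Gamma\hat a_i)^+,\qquad w_i=\bar a_i+(\hat a_i-1/\Gamma)^+,\qquad a_i(c)=w_i+(c-c_i)^+/\Gamma .$$
Substituting $c=1-\Gamma\theta$ gives
$$f_\Gamma(b)\le1\iff \sum_{i\in b}a_i(c)\le c\ \text{ for some }c\in[0,1].\tag{4.1}$$

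**Proposition 4.1.** *A $\rho$-approximation for IRP with at most $n$ clients yields, with polynomial overhead, a $(16\rho+2)$-approximation for ΓRVRP with $n$ customers.*

*Proof.* By (4.1) with $c=0$, the customers with $w_i=0$ form one feasible route, which we serve at cost at most $2\,\mathsf{OPT}$. We may therefore assume that all $w_i>0$ and prove the ratio $16\rho$.

Let $T$ be the least integer with $2^{1-T}\le\min_iw_i/4$. Give day $0$ the capacity $\gamma_0=0$, and day $t\in[T]$ the capacity $\gamma_t=2^{t-T}$. The deadline of $i$ is the last day $t$ with $\gamma_t\le c_i$. With $p_i=a_i(1)=\bar a_i+\hat a_i\le1$, its holding costs are
$$h_i(t)=d_i\min\{p_i,\ w_i/\gamma_t\}.$$

We first show that this IRP instance has optimum at most $4\,\mathsf{OPT}$. For each optimal route $b$, take $c$ as in (4.1), so that $c\ge\min_iw_i$. Set $s_i^*=a_i(c)/c$ for $i\in b$, and choose the day $t$ with $c/4<\gamma_t\le c/2$.

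- If $c_i\ge c/2$, serve $i$ on day $t$. Its holding cost is at most $4d_is_i^*$.
- If $c_i<c/2$, serve $i$ on day $0$. Here $s_i^*\ge w_i+1/(2\Gamma)\ge p_i/2$, so its holding cost is at most $2d_is^*_i$.

The tours on days $t\ge1$ cost at most $\mathsf{OPT}$ in total. By Observation 1, day $0$ costs at most $\mathsf{OPT}$ and the holding costs sum to at most $2\,\mathsf{OPT}$.

Conversely, take an IRP solution with tour length $C_1$ and holding cost $C_2$. If $i$ is served on day $t$ and $w_i/\gamma_t<p_i$, put $i$ in class $t$ with size $w_i/\gamma_t=a_i(\gamma_t)/\gamma_t$. Put all other customers in one extra class, with sizes $p_i=a_i(1)$. By (4.1), every subset of a class with total size at most 1 is feasible. Shortcutting the given tours yields tours of the classes with total length at most $2C_1$. Theorem 1.3 then gives a solution of cost at most $2C_1+4C_2\le16\rho\,\mathsf{OPT}$. ∎

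Theorem 1.1 follows from Theorem 3.1, Proposition 4.1 and Theorem 1.4.

## 5. A matching lower bound

**Theorem 5.1.** *There is a randomized algorithm that, given a formula $\Phi$ of size $N\ge2$ and an integer $\lambda\ge2$, runs in time $N^{2^{O(\lambda)}}$ and outputs a WR instance and a number $U$ such that:*

1. *if $\Phi$ is satisfiable, then $\mathsf{OPT}\le4U$;*
2. *otherwise, $\mathsf{OPT}>\lambda U/12$ with probability at least $9/10$.*

The construction rests on three ideas. First, we place a hard covering problem on a grid with many sheets. A walk that follows a straight grid line is forced along one lane through the sheets, and the lanes act as the sets of the covering problem (Sections 5.1 and 5.2).

Second, we repeat this gadget at $D=2^{O(\lambda)}$ length scales on the same grid, giving longer windows to finer scales (Section 5.3). If $\Phi$ is satisfiable, one family of lanes serves all scales at once (Section 5.4). Each scale multiplies the size by the same factor, so the size is only singly exponential in $D$. This is what makes the gap of order $\log\log n$.

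Third, every solution is almost entirely straight at some scale. If $\Phi$ is unsatisfiable, a cheap solution must leave clients unserved at that scale (Section 5.5).

### 5.1. A covering problem

Let $\mu=2^{-8\lambda-2}$. The next lemma is a variant of the constructions in [11, 16].

**Lemma 5.2.** *For some integer $q=\lambda^{O(1)}$, one can compute in time $N^{O(\log\lambda)}2^{O(q)}$ a set $V$ and a list $E$ of ordered $q$-tuples of distinct elements of $V$ with the following properties.*

1. *Each entry of a uniformly random $e\in E$ is uniform in $V$.*
2. *If $\Phi$ is satisfiable, then $V$ has a partition into equal parts $V_1,\dots,V_q$ such that every $e\in E$ has exactly one entry in each part.*
3. *Otherwise, every $p:V\to[0,1]$ with mean at most $\lambda/q$ satisfies $\mathbb E_{e\in E}\prod_{u\in e}(1-p(u))\ge\mu$.*

*Proof.* By [11], $\Phi$ can be mapped in polynomial time to a 5-regular graph that is 3-colorable if $\Phi$ is satisfiable. Otherwise, every 3-coloring leaves a fixed positive fraction of the edges monochromatic.

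Choose a uniform $r$-tuple $\nu$ of vertices. Given $\nu$, choose independently two $r$-tuples $\alpha,\alpha'$ of edges, whose $i$th edges are uniform among those at $\nu_i$. Both tuples are uniform, since the graph is regular. A *coloring* of $\alpha$ properly 3-colors the two ends of each of its edges, separately in each coordinate. There are $q=6^r$ colorings, and each has a restriction to $\nu$ in $[3]^r$.

If $\Phi$ is unsatisfiable, the parallel repetition theorem [19] gives an absolute constant $c_0>0$ with the following property. For any assignment of colorings to the edge tuples and of elements of $[3]^r$ to the vertex tuples, $\alpha$ and $\nu$ agree with probability at most $2^{-c_0r}$. Assigning to each $\nu$ its most likely restriction shows that $\alpha$ and $\alpha'$ also agree on $\nu$ with probability at most $2^{-c_0r}$. Choose $r=O(\log\lambda)$ with $16\lambda^22^{-c_0r}\le1/4$.

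Let $V$ consist of all pairs $(\alpha,\phi)$, where $\phi$ is a coloring of $\alpha$. For each $(\nu,\alpha,\alpha')$ and each $\chi:[3]^r\to\{0,1\}$, form the set
$$\{(\alpha,\phi):\chi(\phi|_\nu)=0\}\ \cup\ \{(\alpha',\phi):\chi(\phi|_\nu)=1\}.$$
It has $3^r2^r=q$ elements. Order it arbitrarily and put all $q$ cyclic shifts in $E$. Every element of $V$ is equally likely to belong to a random such set, which gives property 1.

For property 2, fix a proper coloring of the graph. Permuting the three colors separately in each coordinate gives $q$ assignments of colorings to the edge tuples, and these partition $V$. In each assignment $\alpha$ and $\alpha'$ agree on $\nu$, so exactly one of its elements lies in the displayed set.

For property 3, let $C$ contain each $u\in V$ independently with probability $p(u)$, and let $C(\alpha)=\{\phi:(\alpha,\phi)\in C\}$. By Markov's inequality, both $C(\alpha)$ and $C(\alpha')$ have size at most $4\lambda$ with probability at least $1/2$. For each fixed $C$, the probability that both are this small and contain colorings that agree on $\nu$ is at most $1/4$. Indeed, if it were larger, picking a random member of each list would give agreement with probability above $2^{-c_0r}$.

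So with probability at least $1/4$, the two lists are small and have disjoint sets of restrictions. In that case, with probability at least $2^{-8\lambda}$, a random $\chi$ equals 1 on the first set and 0 on the second. The tuple then misses $C$. ∎

### 5.2. Sheets and segments

We use the following integers, all of which are $2^{O(\lambda)}$:
$$k=\frac{4q}{\mu},\qquad m=kq,\qquad J=\frac{4\lambda k}{\mu},\qquad B=\frac{2^{12}m^2J^2}{\mu^2},$$
$$K=2^{10}m^2B^6,\qquad L=2BK,\qquad D=64L^5,\qquad Q=8mBD .$$
The grid will have dimension $m$. We call $g\in[m]$ a *direction*, and write $x_{-g}$ for the vector $x$ without its $g$th coordinate.

Let $\mathcal S_0$ be the set of tuples $(\pi,j_1,\dots,j_k,e_1,\dots,e_k)$, where $\pi:[m]\to[k]\times[q]$ is a bijection, $j_1,\dots,j_k\in[J]$ are distinct, and $e_1,\dots,e_k\in E$. The set of *sheets* is $\mathcal S=\mathcal S_0\times[qJB^mQ]$. The second factor only provides copies.

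If $\pi(g)=(b,i)$, the *label* of a sheet $\sigma$ in direction $g$ is
$$\operatorname{lab}_g(\sigma)=(j_b,\ i\text{th entry of }e_b).$$
Thus a sheet combines $k$ tuples from different copies of the covering problem, each using $q$ of the directions. By Lemma 5.2, each $\operatorname{lab}_g$ is uniformly distributed on $[J]\times V$. Let $\mathcal S^j$ be the set of sheets with $j\in\{j_1,\dots,j_k\}$, and let $\kappa=|\mathcal S^j|=k|\mathcal S|/J$.

A *wiring* gives, for every $x\in\{0,\dots,2B-1\}^m$ and every direction $g$, a permutation $\beta_{x,g}$ of $\mathcal S$ that preserves $\operatorname{lab}_g$. A *frame* is a product $F=F_1\times\dots\times F_m$ of $B$-element subsets of $\{0,\dots,2B-1\}$. A *segment* of $F$ is a triple $(g,y,\rho)$ with $y\in\prod_{h\ne g}F_h$ and $\rho\in\mathcal S$. It *covers* the pairs $(x,\sigma)\in F\times\mathcal S$ with $x_{-g}=y$ and $\beta_{x,g}(\sigma)=\rho$.

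**Definition 5.3** (sound wiring). *A wiring is* sound *if, for every frame $F$ and every $j\in[J]$, every set of at most $\frac\lambda2\kappa B^{m-1}$ segments leaves at least $\frac\mu8\kappa B^m$ pairs of $F\times\mathcal S^j$ uncovered.*

**Lemma 5.4.** *If $\Phi$ is unsatisfiable, a uniformly random wiring is sound with probability at least $0.99$.*

*Proof.* Fix $F$, $j$ and a set of at most $\frac\lambda2\kappa B^{m-1}$ segments. For $x\in F$, let $n_x$ count the chosen segments of the form $(g,x_{-g},\rho)$. Each segment is counted for $B$ points, so at least half of the points have $n_x\le\lambda\kappa$. Fix such a point $x$.

Among the sheets $\rho$ with $\operatorname{lab}_g(\rho)=(j',u)$, let $p_g(j',u)$ be the fraction for which $(g,x_{-g},\rho)$ is chosen. Each label belongs to $\kappa/(k|V|)$ sheets, so
$$\sum_{g,j',u}p_g(j',u)\le\lambda k|V|.\tag{5.1}$$
The pair $(x,\sigma)$ is uncovered with probability $\prod_g\bigl(1-p_g(\operatorname{lab}_g(\sigma))\bigr)$. We average this product over $\sigma\in\mathcal S^j$.

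Consider first the $q$ directions whose labels begin with $j$. They are uniformly random distinct directions, and they carry the entries of an independent uniform $e\in E$. If the directions were drawn independently, their factors would have average product $\mathbb E_e\prod_{u\in e}(1-p(u))$, where $p(u)=\frac1m\sum_gp_g(j,u)$. By (5.1), $p$ has mean at most $\lambda/q$, so this average is at least $\mu$. Requiring distinct directions changes it by at most $q^2/m=\mu/4$.

Next, a given direction has a given label $(j',u)$ with $j'\ne j$ with probability
$$\frac{1-1/k}{(J-1)|V|}\le\frac1{J|V|}.$$
By (5.1), the remaining factors therefore lower the average by at most $\lambda k/J=\mu/4$. The full average is thus at least $\mu/2$, and the expected number of uncovered pairs is at least $\frac\mu4\kappa B^m$.

Reveal the $m|\mathcal S|B^m$ values $\beta_{x,g}(\sigma)$ with $x\in F$ one at a time. Exchanging two values of one permutation affects at most two pairs, so the associated martingale has differences at most 2. By Azuma's inequality and $\kappa\ge|\mathcal S|/J$, the probability that fewer than $\frac\mu8\kappa B^m$ pairs are uncovered is at most
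$$\exp\Bigl(-\frac{(\mu\kappa B^m/8)^2}{8m|\mathcal S|B^m}\Bigr)\le\exp\bigl(-8m|\mathcal S|B^{m-1}\bigr).$$
There are at most $2^{2Bm}\cdot J\cdot2^{m|\mathcal S|B^{m-1}}\le8^{m|\mathcal S|B^{m-1}}$ choices of $F$, $j$ and the segments. A union bound completes the proof. ∎

Soundness concerns only lines parallel to the axes. To make other lines useless, we place the clients on an irregular grid. Choose independent uniform $\xi_{g,i}\in\{0,\dots,K-1\}$ for $g\in[m]$ and $0\le i<B$, and set
$$A_g=\{2Ki+\xi_{g,\,i\bmod B}:i\in\mathbb Z\}.$$
This set has period $L$ and $B$ points per period, and its gaps exceed $K$.

**Lemma 5.5.** *With probability at least $63/64$, any three distinct collinear points of $\prod_gA_g$ with pairwise $\ell_\infty$-distances below $L$ lie on a line parallel to an axis.*

*Proof.* On any other line there are two directions $g\ne h$ in which the three points have distinct coordinates, say $x_1,x_2,x_3$ and $y_1,y_2,y_3$, with
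$$(x_2-x_1)(y_3-y_1)=(x_3-x_1)(y_2-y_1).$$
In each direction the three indices $i$ differ by less than $B$. Up to periodicity, there are at most $m^2(4B^3)^2$ choices of directions and indices. For each choice, once the $y_i$ are fixed, the equation is a nontrivial affine condition on three independent variables $\xi_{g,i}$. It holds with probability at most $1/K$, and a union bound applies. ∎

### 5.3. The instance

Draw a wiring and the sets $A_g$ as above. These are the only random choices. Let $H_\ell=BQ^{D+1-\ell}$ for $\ell\in[D+1]$, and let $M=H_1$. For each *level* $\ell\in[D]$, put
$$\Delta_\ell=H_\ell/L,\qquad\delta_\ell=H_{\ell+1}/B .$$
These are integers, $\delta_\ell$ divides $H_{\ell+1}$, and $2H_{\ell+1}$ divides $\Delta_\ell$.

**The metric.** At level $\ell$, cut the grid $\{0,\dots,M-1\}^m$ into *boxes* of side $H_\ell$, and cut each box into $(2B)^m$ *cells* of side $K\Delta_\ell$. A box lies within one cell of each coarser level $i<\ell$. The position of the cell of $z$ within its box is $x_\ell(z)=\lfloor z/(K\Delta_\ell)\rfloor\bmod2B$, computed coordinatewise.

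We use the shortest-path metric of a graph $G$. Its vertices are the depot and all pairs $(z,\sigma)$, where $z$ is a grid point and $\sigma=(\sigma_1,\dots,\sigma_D)\in\mathcal S^D$. The *$g$-indices* of $(z,\sigma)$ are
$$\rho_\ell=\beta_{x_\ell(z),g}(\sigma_\ell),\qquad\ell\in[D].$$
The *lane* $(g,y,\rho_1,\dots,\rho_D)$ consists of the vertices with $z_{-g}=y$ and these $g$-indices. It has one vertex for each value of $z_g$. There are three kinds of edges:

- a *lane edge* of length 1 joins consecutive vertices of a lane;
- a *switch edge* of length $H_\ell$ joins vertices that differ only in $\sigma_\ell$;
- a *depot edge* of length $M$ joins the depot to every other vertex.

**Observation 2.** *A lane edge whose ends lie in the same level-$\ell$ cell does not change $\sigma_1,\dots,\sigma_\ell$.*

**The days.** A *letter* is a tuple
$$(t,j,w,\iota)\in\{0,\dots,BQ-1\}^m\times[J]\times[q]\times\mathcal S_0 .$$
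There are $Y=Q^{m-1}|\mathcal S|$ letters. The days are the words $(a_D,\dots,a_1)$ of $D$ letters, in lexicographic order. A *level-$\ell$ window* consists of the days with a given prefix $(a_D,\dots,a_\ell)$. So a level-1 window is a single day, and a level-$(\ell+1)$ window splits into $Y$ level-$\ell$ windows, its *children*.

**The clients.** Let $W$ be a level-$\ell$ window with $a_\ell=(t,j,w,\iota)$, and put
$$P_g(W)=(\Delta_\ell A_g+\delta_\ell t_g)\cap[0,M).$$
A *site* of $W$ is a tuple $(z,\sigma_1,\dots,\sigma_\ell)$ with $z\in\prod_gP_g(W)$, with $\sigma_1,\dots,\sigma_{\ell-1}\in\mathcal S$, and with $\sigma_\ell\in\mathcal S^j$. It is *deep* if
$$\Delta_\ell\le (z_g\bmod K\Delta_\ell)<(K-1)\Delta_\ell\quad\text{for all }g .$$
In that case, all grid points within $\ell_\infty$-distance $\Delta_\ell$ of $z$ lie in the level-$\ell$ cell of $z$. Fix a sheet $\sigma^\circ$. Each deep site gives a client with window $W$, located at $(z,\sigma_1,\dots,\sigma_\ell,\sigma^\circ,\dots,\sigma^\circ)$.

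**Observation 3.** *Each interval $[iH_\ell,(i+1)H_\ell)\subseteq[0,M)$ contains exactly $B$ points of $P_g(W)$, and their gaps exceed the side of a cell. Each multiple of $\delta_\ell$ in $[0,M)$ belongs to $P_g(W)$ for exactly $B$ values of $t_g$. Consequently, over all level-$\ell$ windows, at most a fraction $2m/K$ of the sites are not deep.*

A *block* of level $\ell$ is the set of sites with a given window, a given box, and given $\sigma_1,\dots,\sigma_{\ell-1}$. By Observation 3, mapping a site to $(x_\ell(z),\sigma_\ell)$ identifies a block with $F\times\mathcal S^j$ for some frame $F$. The number of blocks is
$$N_\ell=Y^{D+1-\ell}(M/H_\ell)^m|\mathcal S|^{\ell-1}.$$
Since $N_{\ell+1}=QN_\ell$, the number
$$U=H_\ell N_\ell\,\kappa B^{m-1}\tag{5.2}$$
does not depend on $\ell$.

We have $|\mathcal S|\le N^{2^{O(\lambda)}}$. The graph has $M^m|\mathcal S|^D+1$ vertices and there are $Y^D$ days. The whole instance can therefore be built in time $N^{2^{O(\lambda)}}$.

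### 5.4. Satisfiable formulas

**Lemma 5.6.** *If $\Phi$ is satisfiable, then $\mathsf{OPT}\le4U$.*

*Proof.* Let $V_1,\dots,V_q$ be as in Lemma 5.2. A *task* of a level-$\ell$ window $W$ with $a_\ell=(t,j,w,\iota)$ is a tuple $(g,y,\rho_1,\dots,\rho_\ell)$ with
$$y\in\prod_{h\ne g}P_h(W),\qquad\rho_1,\dots,\rho_\ell\in\mathcal S,\qquad\operatorname{lab}_g(\rho_\ell)\in\{j\}\times V_w .$$
For each $g$, the number of admissible $\rho_\ell$ is
$$R=\frac{|\mathcal S|}{qJ}=B^mQ|\mathcal S_0|=\frac\kappa m.$$
By (5.2), each level has $U/M$ tasks in total.

A client $(z,\sigma_1,\dots,\sigma_\ell)$ of $W$ has exactly one direction $g$ with $\operatorname{lab}_g(\sigma_\ell)\in\{j\}\times V_w$. Assign it to the tuple formed by $g$, $z_{-g}$ and its first $\ell$ $g$-indices. This is a task of $W$ because the wiring preserves labels. Each task receives at most $|P_g(W)|=MB/H_\ell$ clients.

*Matching the tasks of consecutive levels.* Let $W$ have level $\ell+1$. Both $P_h(W)$ and $\delta_\ell\mathbb Z\cap[0,M)$ have $B$ points in each interval $[iH_{\ell+1},(i+1)H_{\ell+1})\subseteq[0,M)$. So the increasing bijection between them moves each point by less than $H_{\ell+1}$.

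Given a task $(g,y,\rho_1,\dots,\rho_{\ell+1})$ of $W$, apply these bijections to $y$ and delete $\rho_{\ell+1}$. Every tuple $(g,y',\rho_1,\dots,\rho_\ell)$ in which the coordinates of $y'$ lie in $\delta_\ell\mathbb Z\cap[0,M)$ arises exactly $R$ times.

Such a tuple is also a task of exactly $R$ children of $W$. Indeed, $\operatorname{lab}_g(\rho_\ell)$ determines $j$ and $w$. There are $B$ choices of $t_h$ for each $h\ne g$, $BQ$ choices of $t_g$, and $|\mathcal S_0|$ choices of $\iota$. We can therefore match the tasks of $W$ bijectively to the tasks of its children, each to a copy of the tuple obtained from it.

*The tours.* These matchings partition all tasks into $U/M$ chains. A chain has one task at each level, and their windows are nested down to a single day. Its level-$D$ task is a lane. On that day, go from the depot to the start of this lane, traverse it, and return. This costs at most $3M$.

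Let $(z,\sigma_1,\dots,\sigma_\ell)$ be a client assigned to the level-$\ell$ task of the chain. Let $(z',\sigma')$ be the vertex of the lane with $z'_g=z_g$. Then
$$\|z-z'\|_\infty\le\sum_{i>\ell}H_i\le2H_{\ell+1}\le\Delta_\ell .$$
As the client is deep, $z$ and $z'$ share a cell at every level up to $\ell$. Their first $\ell$ $g$-indices agree, so $\sigma'_i=\sigma_i$ for $i\le\ell$.

Move from $z'$ to $z$ along at most $2mH_{\ell+1}$ lane edges inside this cell. By Observation 2, the first $\ell$ sheets do not change. Then reach the client by switch edges of total length at most $2H_{\ell+1}$. The round trip costs at most $8mH_{\ell+1}$. Hence all detours of the chain cost at most
$$\sum_{\ell=1}^D\frac{MB}{H_\ell}\,8mH_{\ell+1}=\frac{8mBD}{Q}\,M=M .$$
Each chain thus costs at most $4M$. Concatenating the walks that fall on the same day gives a solution of cost at most $4U$. ∎

### 5.5. Unsatisfiable formulas

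**Lemma 5.7.** *If the wiring is sound and the conclusion of Lemma 5.5 holds, then $\mathsf{OPT}>\lambda U/12$.*

*Proof.* Suppose that a solution costs at most $\lambda U/12$. View each nonempty tour as a closed walk in $G$, traversed at unit speed. It lasts at least $2M$. Extend its duration to the next multiple of $M$ by waiting at the depot. Placed end to end, these walks fill a time interval $[0,\Lambda)$ with $\Lambda\le\lambda U/8$. For each client, fix one moment at which it is served.

*Step 1: choosing a level.* Let $v(s)\in\mathbb R^m$ be the velocity of the grid coordinate $z$ at time $s$. It is a signed unit vector on lane edges, and we set it to zero at all other times. An *$\ell$-piece* is an interval $[iH_\ell,(i+1)H_\ell)\subseteq[0,\Lambda)$. For $\ell\in[D+1]$, let $v_\ell$ be obtained by averaging $v$ over each $\ell$-piece. These partitions are nested, so the differences $v_{\ell+1}-v_\ell$ are orthogonal, and
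$$\sum_{\ell=1}^D\int_0^\Lambda\|v_{\ell+1}-v_\ell\|_2^2\le\int_0^\Lambda\|v\|_2^2\le\Lambda .$$
Fix a level $\ell$ whose term is at most $\Lambda/D$. From now on, pieces, cells, boxes, blocks, sites and clients are those of level $\ell$.

Let $X=N_\ell\kappa B^m$ be the number of sites. By (5.2), the number of pieces is at most
$$\frac\lambda8N_\ell\kappa B^{m-1}=\frac{\lambda X}{8B}.\tag{5.3}$$
Call a piece $I$ *straight* if $\int_I\|v_{\ell+1}-v_\ell\|_2^2\le LH_\ell/D$. By Markov's inequality, at most a fraction $1/L$ of the pieces are not straight.

*Step 2: every piece serves at most $L$ clients.* A piece belongs to one day, so all clients served in it have the same window. Two of their service times differ by less than $H_\ell$. Between them, the walk therefore uses no depot edge and no switch edge of level at most $\ell$.

To pass from one of these clients to another, the walk must either reach a different point of $\prod_gP_g(W)$ or, by Observation 2, leave the current cell. Either takes time at least $\Delta_\ell=H_\ell/L$. As pieces are half-open, the claim follows.

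*Step 3: a straight piece serves at most two clients, or its clients are covered by two segments of blocks.* Let $I$ be straight, and let $\bar v$ be the value of $v_\ell$ on $I$. The function $v-v_{\ell+1}$ has norm at most 2 and integrates to zero over every $(\ell+1)$-piece. Together with the Cauchy–Schwarz inequality, this gives, for all $s<s'$ in $I$,
$$\Bigl\|\int_s^{s'}(v-\bar v)\Bigr\|_2\le4H_{\ell+1}+H_\ell\sqrt{L/D}\le\frac{H_\ell}{4L^2}=\frac{\Delta_\ell}{4L}.$$
Applying this bound twice from a common starting time yields the following fact.

> $(\ast)$ Between two services in $I$, at grid points $z$ and $z''$, the grid coordinate stays within Euclidean distance $\Delta_\ell/(2L)$ of the line segment from $z$ to $z''$.

If $z=z''$, the walk stays in one cell, so the two clients coincide. Thus distinct clients served in $I$ have distinct grid points.

Suppose that there are at least three such clients. Let $z$ and $z''$ be the grid points of the first and the last, and let $z'$ be that of any other. The vectors $z'-z$ and $z''-z$ lie in $\Delta_\ell\mathbb Z^m$. If they were linearly independent, they would span a parallelogram of area at least $\Delta_\ell^2$. Since $\|z''-z\|_2<L\Delta_\ell$, the point $z'$ would then be farther than $\Delta_\ell/L$ from the line through $z$ and $z''$, contradicting $(\ast)$. So all these points are collinear. By Lemma 5.5, their line is parallel to some axis $g$.

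Now consider the walk from the first of these clients to the last. Its first $\ell$ $g$-indices never change:

- lane edges in direction $g$ preserve them by definition;
- lane edges in other directions stay inside a cell, by $(\ast)$ and deepness, and so preserve them by Observation 2;
- switch edges of level greater than $\ell$ do not affect them.

The clients therefore share $z_{-g}$ and the $g$-indices $\rho_1,\dots,\rho_\ell$. They lie in at most two boxes. Within one box, $x_i(z)$ is constant for $i<\ell$, so $\rho_i$ determines $\sigma_i$. Hence the clients in that box belong to a single block, and they are covered by its segment $(g,x_\ell(z)_{-g},\rho_\ell)$.

*Step 4: counting.* Select these segments for every straight piece that serves at least three clients. By (5.3), at most $\frac\lambda4N_\ell\kappa B^{m-1}$ segments are selected. So at least half of the blocks receive at most $\frac\lambda2\kappa B^{m-1}$ of them. By soundness, at least $\mu X/16$ sites are uncovered.

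An uncovered site is not deep, or is served in a straight piece with at most two clients, or is served in a piece that is not straight. By Observation 3, (5.3) and Step 2, the number of such sites is at most
$$\frac{2m}{K}X+2\cdot\frac{\lambda X}{8B}+L\cdot\frac1L\cdot\frac{\lambda X}{8B}<\frac{\mu X}{16},$$
where we used $K\ge2^{10}m/\mu$ and $B\ge2^{12}\lambda/\mu$. This is a contradiction. ∎

Theorem 5.1 follows from Lemmas 5.4–5.7.

*Proof of Theorem 1.2.* We first convert the instance of Theorem 5.1, with $n_0$ clients, into instances of the two problems.

For ΓRVRP, apply Lemma 2.1. The optimum is then at most $4U$ in the satisfiable case, and greater than $\lambda U/24$ whenever the WR optimum exceeds $\lambda U/12$.

For IRP with linear holding costs, number the letters $0,\dots,Y-1$ and put $C=8\lambda Yn_0$. Move the day $(a_D,\dots,a_1)$ to date $\sum_\ell a_\ell C^\ell$, and allow deliveries on all intermediate dates. A level-$\ell$ window now starts at a multiple $t_0$ of $C^\ell$ and ends at most $YC^{\ell-1}$ days later. Give its clients its last day as their deadline, and the holding rate $\lambda U/C^\ell$.

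Serving all clients within their windows incurs total holding cost at most $U$. So the optimum is at most $5U$ in the satisfiable case. Conversely, a solution of cost at most $\lambda U/12$ serves each client on a date in $[t_0-C^\ell/4,\,t_0+C^\ell/4]$. These intervals are nested or disjoint exactly as the windows are. The clients served on any one date therefore have a common day in their windows, and we obtain a WR solution of no greater cost.

In both cases, the optimum is at most $5U$ if $\Phi$ is satisfiable, and otherwise exceeds $\lambda U/24$ with probability at least $9/10$. Now take $\lambda=\lceil\log\log N\rceil$. The instances are built in quasi-polynomial time. Their number $n$ of customers or clients tends to infinity with $N$, and $\log\log n\le c_1\lambda$ for large $N$, where $c_1$ is an absolute constant.

Suppose that a quasi-polynomial-time algorithm had ratio $c\log\log n$ with $c=1/(120c_1)$. Run it, and accept if it returns a feasible solution of cost at most $\lambda U/24$. A satisfiable formula is accepted with probability at least $2/3$, and an unsatisfiable one with probability at most $1/10$. This contradicts (A). ∎

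## 6. Conclusion

Nominal vehicle routing and robust bin packing both have constant approximation ratios, and so does their common generalization under $U^\Omega$. Under $U^\Gamma$ and Assumption (A), the best ratio is $\Theta(\log\log n)$, even when only one demand may deviate. The same threshold holds for inventory routing.

Several questions remain. Our reduction is randomized and quasi-polynomial, and we do not know whether the $\Omega(\log\log n)$ bound follows from $\mathcal P\ne\mathcal{NP}$ alone. The reduction also uses demands with many bits. If all data are multiples of $1/C$ with $C$ polynomial in $n$, then Proposition 4.1 needs only $O(\log n)$ days, since we may assume $\Gamma\le n$, and the ratio improves to $O(\log\log\log n)$. We have not determined the threshold in that case, nor for planar or Euclidean distances.
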